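\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, natbib, enumitem}
\usepackage[margin=1.25in]{geometry}
\setlist[enumerate,1]{label=(\alph*)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\XX}{\mathsf X}
\renewcommand{\AA}{\mathsf A}
\newcommand{\GG}{\mathbb G}
\newcommand{\RR}{\mathbb R}
\newcommand{\vV}{\mathscr V}
\newcommand{\cC}{\mathscr C}
\newcommand{\uU}{\mathscr U}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Dynamic Programming with Convex Aggregators]
{Dynamic Programming with Convex Aggregators: \\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

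\begin{abstract}
This paper gives a short proof of the main theorem of Ren and Stachurski
(2018).  The theorem covers dynamic programs that satisfy standard continuity
and compactness conditions and whose aggregator is monotone and convex on an
interval of value functions, with a lower solution at one end and a uniformly
strict upper solution at the other.  It yields (i) a unique continuous
solution to the Bellman equation in that interval, equal to the value
function, (ii) geometric convergence of value function iteration, (iii)
Bellman's principle of optimality and (iv) an optimal policy.  The original
proof rests on a fixed point theorem of Du.  We replace that theorem with a
one-line inequality, which says that the gap between the upper and lower
iterates shrinks by a fixed factor at every step.
\end{abstract}

\maketitle

\section{Introduction}

Many models in macroeconomics and finance define lifetime value through a
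nonlinear recursion, the leading example being the utility of \cite{ez}.  The
resulting Bellman operators need not be contractions in the supremum norm, so
the usual theory of dynamic programming does not apply to them directly.

\cite{rs} showed that convexity can take the place of contractivity.  Suppose
that the right hand side of the Bellman equation is increasing and convex in
the continuation value, between a lower solution $w_1$ and a uniformly strict
upper solution $w_2$.  Then, given the usual continuity and compactness, the
classical optimality results all hold.  In their proof, existence, uniqueness
and convergence are imported from a theorem of \cite{du} on increasing
operators in ordered Banach spaces.

In this paper we prove their theorem, under the same assumptions, without
appealing to any fixed point theorem.  Let $T$ be the Bellman operator.
Strictness of the upper solution gives a $\lambda < 1$ with
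$Tw_2 \leq \lambda w_2 + (1-\lambda) w_1$.  Since $w_1 \leq Tw_1$, and since
the iterate $T^n$ is itself increasing and convex,
\begin{equation}
    \label{eq:idea}
    T^{n+1} w_2 - T^{n+1} w_1
    \leq T^n \bigl(\lambda w_2 + (1-\lambda) w_1\bigr) - T^n w_1
    \leq \lambda \, (T^n w_2 - T^n w_1).
\end{equation}
The nested intervals $[T^n w_1, T^n w_2]$ therefore close down on a single
function.  The same holds for each policy operator, and the optimality results
follow in a few lines.  The only theorem we quote is the maximum theorem, with
its measurable selection, which the original proof also uses.  The argument
carries over to minimization with concave aggregators, and to unbounded
continuous $w_1$ and $w_2$ whenever a suitable $\lambda$ exists.

The closest earlier work is \cite{du}; see also \citet[chapter~2]{zhang}.  Our
lemma~\ref{l:fp} is Du's theorem for the function spaces at hand, and the
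geometric rate is his.  What we contribute is the proof.  The usual argument
for such results compares ratios, in the manner of
\cite{kras}.\footnote{We describe this argument from memory, and have not been
able to check it against the texts of Du and Zhang.  We know of no earlier
source for \eqref{eq:idea}, although so short a calculation may well have been
noticed before.}  One first shifts and reflects the operator to make it concave
on an interval $[0,h]$.  With $p_n$ and $q_n$ denoting the iterates of $0$ and
$h$, one introduces $t_n = \sup\{t : t q_n \leq p_n\}$, bounds $t_{n+1}$ in
terms of $t_n$, shows that $t_n \to 1$, and converts this into a bound on
$q_n - p_n$.  That argument views $T^{n+1}$ as $T \circ T^n$.  In
\eqref{eq:idea} we view it as $T^n \circ T$, so the hypothesis on $Tw_2$ can be
inserted as it stands.  The change of variables, the ratios and the
conversion all become unnecessary.

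Our remaining ingredients are familiar.  Squeezing a solution between upper and
lower iterates is the idea behind the biconvergence condition in \cite{os} and
the fixed point results of \cite{ks}.  The fact that iterates of an increasing
concave map are concave appears, for example, in
\citet[corollary~5.1.7]{ssnet}, where it serves to extend Du's theorem rather
than to prove it.  The step from fixed points to optimality is the standard
one, found in \cite{denardo} and \cite{bertsekas} as well as in \cite{rs}.

Several later papers are also related.  \cite{sspos} and \cite{psyang} obtain
optimality in very general ordered spaces, taking uniqueness or stability of
policy values as a hypothesis.  That property is the main thing to be proved
here.  \cite{ps} verify it for concave, order continuous policy operators by
means of a theorem of \cite{mm}, while \cite{psyeh} derive it from a
generalized contraction condition.  \cite{jn} treat CES aggregators, using
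subhomogeneity and a recursion for ratios.

We proceed as follows.  Section~\ref{s:gr} states the results,
section~\ref{s:app} computes the rate in two examples, and section~\ref{s:ub}
removes boundedness.  The proof of the main theorem is in section~\ref{ss:cvx}
of the appendix and can be read directly after section~\ref{ss:max}.

\section{General Results}
\label{s:gr}

We adopt the setting of \cite{rs}.  States and actions lie in separable metric
spaces $\XX$ and $\AA$.  The actions available in state $x$ form the set
$\Gamma(x) \subset \AA$, and $\GG := \{(x,a) : a \in \Gamma(x)\}$.
Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum
norm.  We fix bounded continuous functions $w_1 \leq w_2$ on $\XX$ and write
\begin{itemize}
    \item $\vV$ for the set of Borel functions $v \colon \XX \to \RR$ with
        $w_1 \leq v \leq w_2$, and
    \item $\cC$ for the set of continuous members of $\vV$.
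\end{itemize}
Payoffs are described by an \emph{aggregator}
$H \colon \GG \times \vV \to \RR$.  It is \emph{value-convex} (resp.,
\emph{value-concave}) if $v \mapsto H(x,a,v)$ is convex (resp., concave) on
$\vV$ for every $(x,a) \in \GG$.  The next assumption is always in force.

\begin{assumption}
    \label{a:base}
    The primitives have the following properties.
    \begin{enumerate}
        \item $\Gamma$ is a continuous correspondence with nonempty compact
            values.
        \item $H(\cdot,\cdot,v)$ is Borel on $\GG$ for $v \in \vV$, and
            continuous on $\GG$ for $v \in \cC$.
        \item $H(x,a,v) \leq H(x,a,v')$ for all $(x,a) \in \GG$ and all
            $v \leq v'$ in $\vV$.
        \item $w_1(x) \leq H(x,a,w_1)$ and $H(x,a,w_2) \leq w_2(x)$ for all
            $(x,a) \in \GG$.
    \end{enumerate}
\end{assumption}

Together, (c) and (d) give
\begin{equation}
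    \label{eq:range}
    w_1(x) \leq H(x,a,v) \leq w_2(x)
    \qquad ((x,a) \in \GG, \; v \in \vV).
\end{equation}
Let $\Sigma$ be the set of all \emph{policies}, meaning Borel maps
$\sigma \colon \XX \to \AA$ with $\sigma(x) \in \Gamma(x)$ for every $x$.  By
(b) and \eqref{eq:range}, the \emph{policy operator}
\begin{equation*}
    T_\sigma v(x) := H(x, \sigma(x), v)
\end{equation*}
maps $\vV$ into itself.  A fixed point of $T_\sigma$ is called a
\emph{$\sigma$-value function}.

We use one textbook result, which concerns static
optimization.\footnote{See \cite{ab}, theorem~17.31 for continuity and
theorem~18.19 for the selection.  The latter takes $f$ to be defined on
$\XX \times \AA$.  Since $\GG$ is closed, this can be arranged by the Tietze
extension theorem.}

\medskip
\noindent\textbf{Maximum theorem.}
\emph{If $\Gamma$ satisfies assumption~\ref{a:base}(a) and
$f \colon \GG \to \RR$ is continuous, then
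$x \mapsto \max_{a \in \Gamma(x)} f(x,a)$ is well defined and continuous, and
some $\sigma \in \Sigma$ attains the maximum at every $x$.}

\subsection{Maximization}
\label{ss:max}

\begin{assumption}[Convex Program]
    \label{a:cvx}
    $H$ is value-convex and, for some $\varepsilon > 0$, we have
    $H(x,a,w_2) \leq w_2(x) - \varepsilon$ on $\GG$.
\end{assumption}

Under this assumption there is a $\lambda \in (0,1)$ such that
\begin{equation}
    \label{eq:lam}
    H(x,a,w_2) \leq \lambda w_2(x) + (1-\lambda) w_1(x)
    \qquad ((x,a) \in \GG).
\end{equation}
Indeed, the right hand side equals $w_2(x) - (1-\lambda)(w_2(x) - w_1(x))$, so
it suffices that $(1-\lambda)\|w_2 - w_1\| \leq \varepsilon$.  Below, $\lambda$
is any number in $(0,1)$ satisfying \eqref{eq:lam}.

\begin{proposition}
    \label{p:pol}
    Under assumptions~\ref{a:base} and \ref{a:cvx}, every $\sigma \in \Sigma$
    has a unique $\sigma$-value function $v_\sigma$ in $\vV$.
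\end{proposition}

The \emph{value function} is $v^*(x) := \sup_{\sigma \in \Sigma} v_\sigma(x)$,
and $\sigma$ is \emph{optimal} if $v_\sigma = v^*$.  By the maximum theorem and
\eqref{eq:range}, the \emph{Bellman operator}
\begin{equation*}
    Tv(x) := \max_{a \in \Gamma(x)} H(x,a,v)
\end{equation*}
maps $\cC$ into itself.  The \emph{Bellman equation} is $Tv = v$.  The
following is theorem~2.3 of \cite{rs}, with the rate of convergence made
explicit.

\begin{theorem}
    \label{t:main}
    Under assumptions~\ref{a:base} and \ref{a:cvx}, the following statements
    are true.
    \begin{enumerate}
        \item $v^*$ belongs to $\cC$ and is the only solution of the Bellman
            equation in $\cC$.
        \item $|T^n v - v^*| \leq \lambda^n (w_2 - w_1)$ for all $v \in \cC$
            and $n \geq 0$.  In particular, $T^n v \to v^*$ uniformly.
        \item The optimal policies are exactly those $\sigma \in \Sigma$ with
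            $\sigma(x) \in \argmax_{a \in \Gamma(x)} H(x,a,v^*)$ for every
            $x \in \XX$.
        \item There is an optimal policy.
    \end{enumerate}
\end{theorem}

\subsection{Minimization}

For minimization, $w_1$ and $w_2$ exchange roles.

\begin{assumption}[Concave Program]
    \label{a:ccv}
    $H$ is value-concave and, for some $\varepsilon > 0$, we have
    $H(x,a,w_1) \geq w_1(x) + \varepsilon$ on $\GG$.
\end{assumption}

As before, this gives a $\lambda \in (0,1)$ such that
\begin{equation}
    \label{eq:lam2}
    H(x,a,w_1) \geq \lambda w_1(x) + (1-\lambda) w_2(x)
    \qquad ((x,a) \in \GG).
\end{equation}

\begin{theorem}
    \label{t:min}
    Let assumptions~\ref{a:base} and \ref{a:ccv} hold and let
    $\lambda \in (0,1)$ satisfy \eqref{eq:lam2}.  Then the conclusions of
    proposition~\ref{p:pol} and theorem~\ref{t:main} hold, with $\inf$, $\min$
    and $\argmin$ in place of $\sup$, $\max$ and $\argmax$.
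\end{theorem}

\section{Applications}
\label{s:app}

We compute $\lambda$ for two of the models in \cite{rs}, using their choices of
$w_1$ and $w_2$.  In both, $\Gamma$ satisfies assumption~\ref{a:base}(a), the
reward $r \colon \GG \to \RR$ is continuous, $P$ is a Feller stochastic kernel
from $\GG$ to $\XX$, and $\beta \in (0,1)$.  We write
$Pv(x,a) := \int v(x') P(x,a,dx')$ and fix $\delta > 0$.

\subsection{Additively Separable Rewards}

Let $H(x,a,v) = r(x,a) + \beta Pv(x,a)$ with $|r| \leq M$, and set
$w_1 = -M/(1-\beta)$ and $w_2 = (M+\delta)/(1-\beta)$.
Assumptions~\ref{a:base} and \ref{a:cvx} hold with $\varepsilon = \delta$, so
we can take
\begin{equation*}
    \lambda = 1 - \frac{(1-\beta)\delta}{2M + \delta}.
\end{equation*}
If $M = 0$, then $\lambda = \beta$, $v^* = w_1 = 0$ and
$T^n w_2 = \beta^n w_2$.  Hence the bound in theorem~\ref{t:main}(b) can hold
with equality for every $n$.

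\subsection{Epstein--Zin Preferences}

Suppose that risk aversion $\gamma$ and the inverse elasticity of intertemporal
substitution $\rho$ satisfy $0 < \rho < 1 < \gamma$, so that
$\theta := (1-\gamma)/(1-\rho) < 0$.  Raising utility to the power $1-\gamma$
produces a minimization problem with aggregator
\begin{equation*}
    H(x,a,v) = \left\{ r(x,a) + \beta \, [Pv(x,a)]^{1/\theta} \right\}^\theta .
\end{equation*}
Assume that $0 < m \leq r \leq M$.  For $b > 0$, the map
$t \mapsto (b + \beta t^{1/\theta})^\theta$ has derivative
$\beta (b t^{-1/\theta} + \beta)^{\theta - 1}$, which is positive and
decreasing on $(0,\infty)$.  Thus $H$ is increasing and concave in $v$.  With
$w_1 = [(M+\delta)/(1-\beta)]^\theta$ and $w_2 = [m/(1-\beta)]^\theta$, we have
\begin{equation*}
    H(x,a,w_2) \leq w_2
    \quad \text{and} \quad
    H(x,a,w_1) \geq \left( \frac{M + \beta\delta}{1-\beta} \right)^\theta > w_1 .
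\end{equation*}
Theorem~\ref{t:min} therefore applies, with
\begin{equation*}
    \lambda = \frac{m^\theta - (M + \beta\delta)^\theta}
                   {m^\theta - (M + \delta)^\theta}.
\end{equation*}

\section{Unbounded Rewards}
\label{s:ub}

Inequality \eqref{eq:idea} involves no norm, so boundedness can be dropped if
\eqref{eq:lam} is assumed directly.

\begin{theorem}
    \label{t:ub}
    Let $w_1 \leq w_2$ be continuous but possibly unbounded, and let
    assumption~\ref{a:base} hold.  If $H$ is value-convex and \eqref{eq:lam}
    holds for some $\lambda \in (0,1)$, then the conclusions of
    proposition~\ref{p:pol} and theorem~\ref{t:main} remain valid, with
    ``locally uniformly'' in place of ``uniformly.''  The same is true of
    theorem~\ref{t:min} if $H$ is value-concave and \eqref{eq:lam2} holds for
    some $\lambda \in (0,1)$.
\end{theorem}

For example, suppose that $w_2 - w_1 \leq K\ell$ and
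$H(x,a,w_1) \geq w_1(x) + \varepsilon \ell(x)$ on $\GG$, for a positive weight
function $\ell$ and constants $K, \varepsilon > 0$.  These are the inequalities
that \cite{rs} check in their unbounded Epstein--Zin model.  They give
\eqref{eq:lam2} for any $\lambda \in (0,1)$ with
$(1-\lambda) K \leq \varepsilon$.

\section{Appendix}

Let $\uU$ stand for either $\vV$ or $\cC$.  This set is convex, contains $w_1$
and $w_2$, and is closed under uniform limits.  A map $F \colon \uU \to \uU$ is
\emph{isotone} if $u \leq v$ implies $Fu \leq Fv$, and \emph{convex} if
$F(tu + (1-t)v) \leq tFu + (1-t)Fv$ for all $u, v \in \uU$ and $t \in [0,1]$.
If $F$ has both properties, then so does every iterate $F^n$.  For convexity,
the induction step is
\begin{equation*}
    F^{n+1}(tu + (1-t)v)
    \leq F^n (tFu + (1-t)Fv)
    \leq tF^{n+1}u + (1-t)F^{n+1}v .
\end{equation*}

\subsection{Proofs for the Convex Case}
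\label{ss:cvx}

\begin{lemma}
    \label{l:fp}
    Let $F \colon \uU \to \uU$ be isotone and convex, with
    $Fw_2 \leq \lambda w_2 + (1-\lambda) w_1$ for some $\lambda \in (0,1)$.
    Then $F$ has a unique fixed point $\bar v$ in $\uU$, and
    \begin{equation}
        \label{eq:rate}
        |F^n v - \bar v| \leq \lambda^n (w_2 - w_1)
        \qquad (v \in \uU, \; n \geq 0).
    \end{equation}
\end{lemma}

\begin{proof}
    Because $F$ maps into $\uU$, we have $w_1 \leq Fw_1 \leq Fw_2 \leq w_2$.
    Applying $F^n$ shows that the intervals
    $I_n := \{f \colon \XX \to \RR \mid F^n w_1 \leq f \leq F^n w_2\}$ are
    nested.  Since $F^n$ is isotone and convex,
    \begin{equation*}
        F^n (Fw_2) - F^n (Fw_1)
        \leq F^n \bigl(\lambda w_2 + (1-\lambda) w_1\bigr) - F^n w_1
        \leq \lambda \, (F^n w_2 - F^n w_1).
    \end{equation*}
    So $I_n$ has width at most $\lambda^n (w_2 - w_1)$, and, arguing at each
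    $x$, exactly one function $\bar v$ lies in every $I_n$.

    If $v \in \uU$, then $F^n v \in I_n$, which gives \eqref{eq:rate}.  Thus
    $\bar v$ is a uniform limit of members of $\uU$, and so $\bar v \in \uU$.
    From $\bar v \in I_n$ we get $F \bar v \in I_{n+1} \subset I_n$ for all
    $n$, whence $F \bar v = \bar v$.  By \eqref{eq:rate}, there is no other
    fixed point.
\end{proof}

\begin{proof}[Proof of proposition~\ref{p:pol} and theorem~\ref{t:main}]
    Monotonicity, convexity and the bound \eqref{eq:lam} hold for each
    $H(x,a,\cdot)$.  All three survive both substituting $a = \sigma(x)$ and
    maximizing over $a \in \Gamma(x)$.  Hence lemma~\ref{l:fp} applies to each
    $T_\sigma$ on $\vV$, which proves the proposition, and also to $T$ on
    $\cC$.  Let $\bar v$ be the fixed point of $T$.

    Fix $\sigma \in \Sigma$.  Iterating on
    $T_\sigma \bar v \leq T \bar v = \bar v$ gives
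    $v_\sigma = \lim_n T_\sigma^n \bar v \leq \bar v$.  Moreover, as $v_\sigma$
    is the only fixed point of $T_\sigma$ and $\bar v = T \bar v$,
    \begin{equation}
        \label{eq:greedy}
        v_\sigma = \bar v
        \iff T_\sigma \bar v = T \bar v
        \iff \sigma(x) \in \argmax_{a \in \Gamma(x)} H(x,a,\bar v)
        \text{ for all } x.
    \end{equation}
    Since $\bar v$ is continuous, the maximum theorem supplies a policy with
    the last property.  Therefore $v^* = \bar v$ and this policy is optimal,
    which proves (d).  Now (a) and (b) are the conclusions of
    lemma~\ref{l:fp} for $T$, and (c) is \eqref{eq:greedy}.
\end{proof}

\subsection{Proofs for the Concave Case}

\begin{proof}[Proof of theorem~\ref{t:min}]
    As in \cite{rs}, we change signs.  The aggregator
    $(x,a,v) \mapsto -H(x,a,-v)$, with lower bound $-w_2$ and upper bound
    $-w_1$, satisfies assumptions~\ref{a:base} and \ref{a:cvx}, and
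    \eqref{eq:lam2} becomes \eqref{eq:lam}.  Apply proposition~\ref{p:pol} and
    theorem~\ref{t:main} to it and change signs back.
\end{proof}

\subsection{Proofs for Section~\ref{s:ub}}

\begin{proof}[Proof of theorem~\ref{t:ub}]
    The arguments above use boundedness of $w_1$ and $w_2$, and the constant
    $\varepsilon$, only to produce $\lambda$ and to infer uniform convergence
    from \eqref{eq:rate}.  Here $\lambda$ is given.  The continuous function
    $w_2 - w_1$ is locally bounded, so \eqref{eq:rate} gives locally uniform
    convergence.  This preserves continuity and Borel measurability, so we
    still have $\bar v \in \uU$ in lemma~\ref{l:fp}.  The other steps are
    unchanged.
\end{proof}

\end{document}
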